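\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[top=2.5cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}

\usepackage{hyperref}
\title{Topology of datasets and size of deep neural networks based on space complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be arbitrary disjoint compact subsets of $\R^n$, $n\ge2$. We characterize the least number of neurons of a ReLU or leaky ReLU network that classifies the image of $(A,B)$ under some homeomorphism of $\R^n$. This number is the best lower bound on network size that a topological invariant of the data can give. For fixed $n$, we prove that it is polynomially equivalent to the least memory (program length and work space, with no limit on time) needed to compute a set of grid cubes separating some such image. The upper bound holds at width $n+1$ for leaky ReLU and $n+2$ for ReLU. As an application, one explicit network of size polynomial in $s$ classifies, up to homeomorphism, every pair that any network with $s$ neurons and real weights classifies.
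\end{abstract}

\section{Introduction}

The position of two classes of data in their ambient space restricts the deep neural networks (DNNs) that can tell them apart. Yang \cite{Yang} showed that two compact sets in $\R^n$ that are linked with nonzero degree cannot be classified at width $n$ with the usual monotone activations; see also \cite{HS,Johnson,RL,YZZ}. The question behind \cite{Yang} is broader: how, and to what extent, does the topology of a dataset determine the architecture of a DNN?

For the size of a network, this question has mostly been studied through Betti numbers \cite{BS,GS,EG,Beshkov}. In particular, Ergen and Grillo \cite{EG} bound the Betti numbers of the decision regions of ReLU networks, and construct networks whose Betti numbers are exponential in their size. Such results give necessary conditions for classification. They do not give sufficient ones, because a region with many holes need not fit a given dataset. Sufficient conditions such as those of \cite{LY} count the faces of a polyhedral model of the data, and can be exponentially larger.

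The question can be made precise without choosing an invariant. Call $(h(A),h(B))$ a \emph{copy} of the pair $(A,B)$ if $h$ is a homeomorphism of $\R^n$. Let $s(A,B)$ be the least number of hidden neurons of a network that classifies some copy. Degrees, knot types, homology groups and all other topological invariants of a pair are shared by its copies. So $s(A,B)$ is exactly the number of neurons that topology forces.

We compare it with a quantity that does not involve networks. Let $\kappa(A,B)$ be the least amount of memory with which a program can decide which cubes of a grid belong to a set separating some copy of $(A,B)$. The program itself is counted, but its running time is not (Definitions~\ref{def:grid} and~\ref{def:kappa}). The main results, proved in section~\ref{sec:appl}, are as follows. The activation is ReLU or a leaky ReLU, $n\ge2$, $c$ is an absolute constant, and $C_n$ depends only on $n$.

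\medskip
\textbf{Result 1} For all disjoint nonempty compact sets $A,B\subset\R^n$,
\[
s(A,B)\le C_n\,\kappa(A,B)^c\qquad\text{and}\qquad \kappa(A,B)\le C_n\,s(A,B)^c .
\]
The network in the first inequality can be taken of width $n+1$ for leaky ReLU, and of width $n+2$ for ReLU.

\medskip
No assumption is made on the dimension or regularity of the two sets. The first inequality is the unexpected one. A small network performs a short computation, whereas a program with little memory may run for exponentially many steps. Up to a homeomorphism, the two separate the same data. The second inequality shows that nothing more is possible, even with real weights of unlimited precision.

\medskip
\textbf{Result 2} For every $s$ there is one explicit network with at most $C_ns^c$ neurons that classifies a copy of every pair classified by any network with $s$ neurons.

\medskip
Result 1 also marks the limit of the topological method. If the labels of a dataset can be computed from grid coordinates with $m$ bits of memory, then no topological invariant proves a lower bound above $C_nm^c$ neurons. For $n\ge5$ we show that a bound on the resolution of the grid cannot replace the bound on memory.

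The closest results in complexity theory say that certain questions about succinctly described sets, such as connectedness or the end of a planar curve, are complete for polynomial space \cite{BCN,Goldberg}. These results encode the outcome of a computation in a specially made set. Here the topology is prescribed, and exponentially many outcomes must be assembled into it without leaving $\R^n$. The known tools that we use are credited where they appear.

The paper is organized as follows. Section~\ref{sec:pairs} contains the definitions. In section~\ref{sec:homeo} we construct a homeomorphism that makes the result of a long computation readable from the position of a point. Section~\ref{sec:sep} proves two separation theorems for compact sets, and section~\ref{sec:appl} applies them to DNNs.

\section{Pairs, copies and grid sets}\label{sec:pairs}

Throughout, $n\ge2$ is fixed, distances are taken in the maximum norm, and $\one=(1,\dots,1)$. We write $\poly(m)$ for a quantity bounded by $C_nm^c$ with $c$ absolute. The constants may change from one occurrence to the next.

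\subsection{Complexity in terms of memory}

\begin{definition}
A pair $(A,B)$ consists of two disjoint nonempty compact subsets of $\R^n$. A copy of it is a pair $(h(A),h(B))$, where $h$ is a homeomorphism of $\R^n$. A function $f:\R^n\to\R$ classifies $(A,B)$ if $f<0$ on $A$ and $f>0$ on $B$.
\end{definition}

Fix a universal Turing machine that simulates every other machine with a constant factor loss in space.

\begin{definition}\label{def:grid}
A grid set of order $k\ge1$ is a union $S$ of cubes $z+[0,1]^n$ with $z\in\{0,\dots,2^k-1\}^n$. It has complexity at most $m$ if $nk\le m$ and some program of at most $m$ bits decides for each $z$, in work space at most $m$, whether $z+[0,1]^n\subset S$.
\end{definition}

This is a form of the space-bounded Kolmogorov complexity of \cite{ABKMR}.

\begin{definition}\label{def:kappa}
A grid set $S$ of order $k$ separates $(A,B)$ if
\[
A\cup B\subset(0,2^k)^n,\qquad A\subset\operatorname{int}S,\qquad B\cap S=\emptyset .
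\]
The least complexity of a grid set that separates some copy of $(A,B)$ is denoted by $\kappa(A,B)$.
\end{definition}

The number $\kappa(A,B)$ is finite: dilate and translate the pair, and take the cubes that meet $A$. By definition it is a topological invariant of the pair. It does not grow with the degree of a link, since one cubical solid torus in $\R^3$ separates pairs of circles of every degree.

\subsection{Two facts from complexity theory}

The first fact is the completeness of quantified Boolean formulas for polynomial space \cite{SM}.

\begin{fact}\label{fact:qbf}
Suppose that a property of strings $w$ of length $\poly(m)$ is decidable in space $\poly(m)$. Then there is $r=\poly(m)$ such that from $w$ one can compute, in time $\poly(m)$, a Boolean formula $\varphi_w$ for which the property is equivalent to
\[
\exists\beta_1\,\forall\beta_2\,\exists\beta_3\cdots\ \varphi_w(\beta_1,\dots,\beta_r),\qquad \beta_i\in\{0,1\}.
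\]
\end{fact}

The second is due to Renegar \cite{Renegar}; we use the form given in \cite{KP}.

\begin{fact}\label{fact:signs}
Consider $M$ integer polynomials in $v$ variables, of degree at most $D$ and with coefficients of at most $L$ bits, where $M,D,L\ge2$. They realize at most $(MD)^{O(v)}$ sign vectors in $\{-,0,+\}^M$ on $\R^v$. There is an algorithm which, given read access to the full lists of coefficients and two indices $i,j$, outputs the $j$-th entry of the $i$-th realized sign vector. Its work space is polynomial in $v\log(MD)$ and $\log L$.
\end{fact}

\section{A special homeomorphism}\label{sec:homeo}

Put $d=n-1$ and $J=[\frac18,\frac14]$, and write points of $\R^n$ as $(x,y)\in\R^d\times\R$. In this section $N$ and $R$ are positive integers and $\rho\le\frac14$ is a power of two, with $N,R,1/\rho\le2^{\poly(m)}$. We are given a \emph{label function}
\[
\ell:P\to\{0,\dots,R\},\qquad P=\tfrac{\rho}{2n}\Z^d\cap[-1,N+1]^d,
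\]
computed in space $\poly(m)$ by a program of length $\poly(m)$. All algorithms below receive this program and the parameters. We call an algorithm \emph{fast} if it runs in time $\poly(m)$ on inputs of length $\poly(m)$.

Our aim is to move the slab $[0,N]^d\times J$ so that a fast algorithm can recover, from the new position of $(x,y)$, both $y$ and the label of a point near $x$. The idea is to raise each piece of the slab to a height proportional to its label. The difficulty lies on the slopes between the pieces, where $y$ has to be recovered without knowing the label. We run these slopes along the boundary of a maze.

The maze comes from the classical representation of formulas by series and parallel connections; see \cite{BLMS,ABCDR} for its use in grid graphs. A \emph{lattice graph} is a finite union of closed unit edges of the square lattice in $\R^2$.

\begin{lemma}\label{lem:maze}
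There are an integer $a\le 2^{\poly(m)}$ and lattice graphs $T_{p,j}\subset[0,a]^2$, for $p\in P$ and $1\le j\le R$, such that $T_{p,j}$ contains a path from $(0,0)$ to $(0,a)$ if and only if $j\le\ell(p)$. A fast algorithm decides, given $p$, $j$ and an edge, whether the edge lies in $T_{p,j}$.
\end{lemma}

\begin{proof}
To a closed formula with $i$ quantifiers we assign a graph $T\subset[0,4^i]^2$ that joins $(0,0)$ to $(0,4^i)$ exactly when the formula is true. For $i=0$, let $T$ be the edge $\{0\}\times[0,1]$ if the formula is true, and empty otherwise.

For $i+1$ quantifiers, put $e=4^i$ and let $T^0,T^1$ be the graphs obtained by fixing the first variable. If the first quantifier is $\forall$, take
\[
T=T^0\ \cup\ \bigl(T^1+(0,2e)\bigr)\ \cup\ \bigl(\{0\}\times([e,2e]\cup[3e,4e])\bigr).
\]
If it is $\exists$, take the union of $T^0+(0,e)$, $T^1+(2e,e)$ and the two polygonal paths with vertices
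\[
(0,e),(0,0),(2e,0),(2e,e)\qquad\text{and}\qquad(0,2e),(0,4e),(2e,4e),(2e,2e).
\]
In both cases the two small squares are disjoint, and the added segments meet them only at their left corners. So the two graphs are connected in series in the first case and in parallel in the second.

Apply this to the formula given by Fact~\ref{fact:qbf} for the property $j\le\ell(p)$, and put $a=4^r$. An edge lies in at most one of the two small squares. Testing it therefore follows a single branch of the recursion, and evaluates the quantifier-free formula at most once.
\end{proof}

Put $H=a+2$ and $W=a+4$, and let $\Sigma=[0,W]\times\R$, with coordinates $(t,y)$. For $p\in P$ let $\Gamma_p\subset\Sigma$ be the lattice graph consisting of the \emph{ground} $[0,W]\times\{0\}$ and, for $1\le j\le R$,
\begin{itemize}
\item the \emph{shelf} $[0,2]\times\{jH\}$;
\item the graph $T_{p,j}+(2,(j-1)H+1)$;
\item the edges $\{2\}\times[(j-1)H,(j-1)H+1]$ and $\{2\}\times[jH-1,jH]$.
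\end{itemize}
By Lemma~\ref{lem:maze}, the component $\Gamma_p^0$ of the ground contains the $j$-th shelf exactly when $j\le\ell(p)$. Define
\[
\mu_p(t,y)=\min\{\tfrac12,\ \dist((t,y),\Gamma_p)\}.
\]
This function is $1$-Lipschitz. A fast algorithm evaluates it at rational points, because only a bounded number of nearby edges matter. For $p\notin P$ we use the same definitions with $\ell(p)=0$ and $T_{p,j}=\emptyset$.

\begin{lemma}\label{lem:strip}
There is a homeomorphism $e_p$ of $\Sigma$ such that
\[
e_p(0,y)=(0,y+\ell(p)H),\qquad e_p(W,y)=(W,y)\qquad(y\in\R),
\]
and such that, for $y\in J$, we have $\mu_p(e_p(t,y))=y$ and $e_p(t,y)\in[0,W]\times[0,RH+1]$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(p)$. The closed $\frac14$-neighborhood of a lattice graph is a polygonal surface, made of squares at the vertices and rectangles along the edges. Hence $\{\mu_p=\frac14\}\subset\Sigma$ is a compact $1$-manifold. Its endpoints are $(W,\pm\frac14)$ and $(0,jH\pm\frac14)$, $0\le j\le R$. Let $\gamma$ be its arc with endpoint $(W,\frac14)$.

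The arc cannot cross the ground, so it lies in $\{y>0\}$. Different components of $\Gamma_p$ are at distance at least $1$, so it stays at distance $\frac14$ from $\Gamma^0_p$. Its other endpoint is therefore $(0,jH\pm\frac14)$ with $j\le\ell$. Now $\gamma$ cuts the half-strip $\Sigma\cap\{y\ge0\}$ into two parts. The bounded part contains the ground, hence all of $\Gamma_p^0$, hence $(0,\ell H)$. The unbounded part contains the points of $\{t=0\}$ above the endpoint. It follows that the endpoint is $(0,\ell H+\frac14)$. Parametrize $\gamma$ by $[0,W]$, starting at this point.

For $y\in J$ let $\psi_y$ be the piecewise linear homeomorphism of $\R$ that sends $i$ to $i$ and $i\pm\frac14$ to $i\pm y$, for all $i\in\Z$, and is affine in between. The map $\psi_y\times\psi_y$ takes the open and closed $\frac14$-neighborhoods of each edge to its open and closed $y$-neighborhoods. So it takes $\{\mu_p=\frac14\}$ onto $\{\mu_p=y\}$. Thus
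\[
e_p(t,y)=(\psi_y\times\psi_y)(\gamma(t))
\]
is an embedding of $[0,W]\times J$ with the required properties.

To extend it, take $Y>RH+1$ and put $e_p(t,y)=(t,y+(1-t/W)\ell H)$ when $t\in\{0,W\}$ or $|y|\ge Y$. The boundaries of the two remaining rectangles are now mapped homeomorphically onto the boundaries of the two remaining discs in $\Sigma$. The Schoenflies theorem completes the extension.
\end{proof}

Next we place this planar picture around each cube of a tiling. For $1\le i\le n$, let $\mathcal Q_i$ be the tiling of $\R^d$ by the cubes $\rho(z+\frac in\one+[0,1]^d)$, $z\in\Z^d$. Their centers lie in $\frac{\rho}{2n}\Z^d$.

\begin{proposition}\label{prop:lift}
Let $\delta_i<\rho/2$ be a power of two with $1/\delta_i\le2^{\poly(m)}$. There are a homeomorphism $h_i$ of $\R^n$ and a function $\nu_i:\R^n\to\R$ with the following properties.
\begin{enumerate}
\item $h_i$ changes $x$ by at most $\delta_i$, and maps $\R^d\times J$ into $\R^d\times[0,RH+1]$.
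\item If $x$ lies in the cube $Q\in\mathcal Q_i$ with center $p$ and $\dist(x,\partial Q)\ge\delta_i$, then $h_i(x,y)=(x,y+\ell(p)H)$.
\item $\nu_i(h_i(x,y))=y$ for all $x\in\R^d$ and $y\in J$.
\item A fast algorithm evaluates $\nu_i$ at rational points, and
\[
|\nu_i(x,y)-\nu_i(x',y')|\le (W/\delta_i)\|x-x'\|+|y-y'|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $x$ in the cube $Q$ with center $p$, put
\[
t(x)=W\max\{0,\,1-\dist(x,\partial Q)/\delta_i\},\qquad \nu_i(x,y)=\mu_p(t(x),y).
\]
Radial projection from $p$ and the function $t$ identify the collar $\{x\in Q:\dist(x,\partial Q)\le\delta_i\}$ with $\partial Q\times[0,W]$. Over the collar let $h_i=\mathrm{id}_{\partial Q}\times e_p$, and over the rest of $Q$ use the formula in (2). By Lemma~\ref{lem:strip} this is a homeomorphism of $Q\times\R$ that is the identity over $\partial Q$. These maps fit together and satisfy (1)--(3).

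Over $\partial Q$ we have $\nu_i=\min\{\frac12,|y|\}$ for every $Q$, so $\nu_i$ is well defined and continuous. The estimate in (4) holds over each cube. It follows in general by subdividing a segment at the boundaries of the cubes.
\end{proof}

One tiling leaves the label unreadable in its collars. As in Kolmogorov's superposition theorem \cite{Kolmogorov}, we use several shifted tilings.

\begin{theorem}\label{thm:read}
Let $\varepsilon\le\frac14$ be a power of two with $1/\varepsilon\le2^{\poly(m)}$. There are a homeomorphism $h$ of $\R^n$, a power of two $\delta$ with $2^{-\poly(m)}\le\delta\le1$, and a fast algorithm such that the following holds for every $(x,y)\in[0,N]^d\times J$. The point $h(x,y)$ lies in $[-1,N+1]^n$. Given any point of $\delta\Z^n$ within distance $\delta$ of it, the algorithm returns $y$ with error at most $\varepsilon$, and returns $\ell(p)$ for some $p\in P$ with $\|p-x\|\le\rho$.
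\end{theorem}

\begin{proof}
Put $D=8(RH+1)$ and $\lambda(y)=\frac18+y/D$, so that $\lambda$ maps $[0,RH+1]$ onto $J$. Let $\tau$ be the largest power of two with $4WD^{n+1}\tau\le\varepsilon$. In particular $\tau\le1/(6n)$. Set $\delta_i=\rho\tau^i$ for $1\le i\le n+1$, and $\delta=\delta_{n+1}$. Define
\[
h=(\mathrm{id}\times\lambda)\circ h_n\circ\cdots\circ(\mathrm{id}\times\lambda)\circ h_1 .
\]
Let $(x_0,y_0)=(x,y)$ and $(x_i,y_i)=(\mathrm{id}\times\lambda)(h_i(x_{i-1},y_{i-1}))$. By Proposition~\ref{prop:lift}, all $y_i$ lie in $J$, the point $h(x,y)$ lies in $[-1,N+1]^n$, and
\[
y_{i-1}=\nu_i(x_i,\lambda^{-1}(y_i)).
\]

Let $(x^*,y_n^*)$ be the given point. Then $\|x^*-x_i\|\le\delta_{i+1}+\dots+\delta_{n+1}\le2\delta_{i+1}$. The algorithm computes $y^*_{i-1}=\nu_i(x^*,\lambda^{-1}(y_i^*))$ for $i=n,\dots,1$. The errors $E_i=|y_i^*-y_i|$ satisfy
\[
E_n\le\tau,\qquad E_{i-1}\le2W\tau+DE_i .
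\]
Hence $E_i\le4WD^n\tau\le\varepsilon/D$ for all $i$. In particular $y_0^*$ approximates $y$ as required.

Each of the $n-1$ coordinates of $x^*$ is at distance less than $\rho/(2n)$ from the corresponding walls of at most one of the $n$ tilings. So the algorithm can find $i$ and a cube $Q\in\mathcal Q_i$ containing $x^*$ with $\dist(x^*,\partial Q)\ge\rho/(2n)\ge3\delta_1$. All of $x_0,\dots,x_n$ then lie in $Q$, at distance at least $\delta_1$ from $\partial Q$. The center $p$ of $Q$ belongs to $P$ and satisfies $\|p-x\|\le\rho$. By Proposition~\ref{prop:lift}(2), $\lambda^{-1}(y_i)=y_{i-1}+\ell(p)H$. Therefore
\[
|\lambda^{-1}(y_i^*)-\ell(p)H|\le\tfrac14+\varepsilon<H/2,
\]
and $\ell(p)$ is the integer nearest to $\lambda^{-1}(y_i^*)/H$.
\end{proof}

\section{Separability of compact sets up to homeomorphism}\label{sec:sep}

\subsection{From grid sets to circuits}

The labels in Theorem~\ref{thm:read} are short and depend on only $n-1$ coordinates, while a grid set has exponentially many cubes over each $x$. We overcome this by reparametrizing the vertical lines. Up to reparametrization, a sequence of two colors is described by its first color and its number of changes. To make this description vary continuously with $x$, we shift the horizontal layers so that only a few of them change color at once.

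\begin{theorem}\label{thm:circuit}
Let $S$ be a grid set of complexity at most $m$. There are $b=\poly(m)$ and a Boolean circuit
\[
C:\{0,\dots,2^b-1\}^n\to\{0,1\}
\]
of size $\poly(m)$ with the following property. Every pair separated by $S$ has a copy $(A',B')$ in $[1,2^b-2]^n$ such that $C=0$ at all integer points within distance $1$ of $A'$, and $C=1$ at all integer points within distance $1$ of $B'$. The circuit can be constructed in time $\poly(m)$ from $m$, the order of $S$ and its program.
\end{theorem}

\begin{proof}
Let $S$ have order $k$ and separate $(A,B)$. Put $N=2^{k+4}$.

\emph{Step 1: a margin.} Choose $0<\eta_0<\frac14$ smaller than $\dist(B,S)$ and $\dist(A,\R^n\setminus S)$. Apply to each coordinate an increasing homeomorphism of $\R$ that sends $j$ to $16j$ and $j\pm\eta_0$ to $16j\pm4$, for all $j\in\Z$. This takes $S$ to $S'=16S$. It takes the $\eta_0$-neighborhood of each unit lattice cube to the $4$-neighborhood of its image. After passing to this copy, we may assume
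\[
A\cup B\subset[0,N]^n,\qquad \dist(A,\R^n\setminus S')\ge4,\qquad\dist(B,S')\ge4 .
\]
Nothing in the remaining construction depends on the pair.

\emph{Step 2: shifted layers.} Let $\eta=1/(N+1)$. For $0\le j\le N$ put $S_j=\{x\in\R^d:(x,j)\in S'\}$, a union of unit lattice cubes, and
\[
f_j(x)=\min\{1,\ \eta^{-1}\dist(x-j\eta\one,S_j)\},
\]
with $f_j=1$ if $S_j$ is empty. For $0\le y\le N$ define $f(x,y)$ by linear interpolation of the values $f(x,j)=f_j(x)$. If $|j-y|\le1$, then $(x-j\eta\one,j)$ is within distance $1$ of $(x,y)$. So Step 1 gives
\[
f=0\ \text{ on }A,\qquad f=1\ \text{ on }B .
\]
If $0<f_j(x)<1$, some coordinate of $x-j\eta\one$ is at distance less than $\eta$ from an integer. The numbers $j\eta$ are equally spaced modulo $1$, so each coordinate accounts for at most two values of $j$. Hence
\begin{equation}\label{eq:few}
\text{at most $2d$ of the numbers $f_0(x),\dots,f_N(x)$ lie in $(0,1)$.}
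\end{equation}

\emph{Step 3: parametrization by variation.} For $(x,y)\in\R^n$ let
\[
V(x,y)=\sum_{j=0}^{N-1}|f_{j+1}(x)-f_j(x)|\cdot\min\{1,\max\{0,y-j\}\}.
\]
For $0\le y\le N$ this is the total variation of $f(x,\cdot)$ on $[0,y]$. It is continuous, takes values in $[0,N]$, is nondecreasing in $y$, and is $(2N/\eta)$-Lipschitz in $x$.

Let $Z_x$ be the path in $[0,1]$ that starts at time $0$ and visits $f_0(x),\dots,f_N(x)$ in order at unit speed. Extend it to all real times by constants. Then $Z_x$ is $1$-Lipschitz and
\begin{equation}\label{eq:Z}
Z_x(V(x,y))=f(x,y)\qquad(0\le y\le N).
\end{equation}
The map
\[
g(x,y)=\Bigl(x,\ \frac18+\frac{V(x,y)+y/(16N)}{8(N+1)}\Bigr)
\]
is a continuous bijection of $\R^n$, hence a homeomorphism. It takes $[0,N]^n$ into $[0,N]^d\times J$.

\emph{Step 4: labels.} Let $\rho$ and $\varepsilon$ be the largest powers of two with
\[
\rho\le\frac{\eta}{8(2N+1)},\qquad\varepsilon\le\frac1{128(N+1)} .
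\]
For $p\in P$, describe the sequence $f_0(p),\dots,f_N(p)$ by a list as follows. Each term in $(0,1)$ is recorded exactly. For each maximal run of terms in $\{0,1\}$, we record its first term and its number of changes. By \eqref{eq:few} the list has at most $4d+1$ items, each of $\poly(m)$ bits. Let the integer $\ell(p)$ encode it.

Each $f_j(p)$ is found from a bounded number of calls to the program of $S$. So a loop over $j$ computes $\ell(p)$ in space $\poly(m)$. On the other hand, given $\ell(p)$ and a rational $v$, a fast algorithm computes $Z_p(v)$. Indeed, a run with $e$ changes contributes $e$ alternating traversals of $[0,1]$, and consecutive items are joined by a single monotone segment.

\emph{Step 5: reading the class.} Take $h$ and $\delta$ from Theorem~\ref{thm:read} for this label function. Let $(x,y)\in A\cup B$, and suppose that a point of $\delta\Z^n$ within $\delta$ of $h(g(x,y))$ is given. The algorithm of that theorem returns $\ell(p)$ with $\|p-x\|\le\rho$, and the last coordinate of $g(x,y)$ up to $\varepsilon$. From the latter we obtain a number $v$ with
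\[
|v-V(x,y)|\le8(N+1)\varepsilon+\tfrac1{16}\le\tfrac18 .
\]
By \eqref{eq:Z} at the point $p$,
\[
|Z_p(v)-f(x,y)|\le|v-V(p,y)|+|f(p,y)-f(x,y)|\le\frac18+\frac{(2N+1)\rho}{\eta}\le\frac14 .
\]
Rounding $Z_p(v)$ thus gives $0$ on $A$ and $1$ on $B$, by a fast algorithm.

Let $(A',B')$ be the image of $(A,B)$ under $h\circ g$ followed by $u\mapsto(u+2\cdot\one)/\delta$. It lies in $[1,2^b-2]^n$ with $b=\poly(m)$, and $\delta\Z^n$ has become $\Z^n$. The standard simulation of a polynomial time algorithm by a circuit gives $C$.
\end{proof}

\subsection{From hyperplanes to grid sets}

An arrangement of real hyperplanes may have arbitrarily small cells, so sampling it on a grid of controlled size can lose its topology. We instead replace each coordinate by its rank in the cylindrical decomposition \cite{Collins} of the arrangement. In this subsection points are written $x=(x_1,\dots,x_n)$.

Let $\mathcal H$ be a list of $M$ affine functions on $\R^n$. Let $\mathcal H_n$ be this list together with the functions $x_i+1$ and $x_i-2$, $1\le i\le n$. Suppose that the list $\mathcal H_i$ of affine functions of $x_1,\dots,x_i$ has been defined, and write its members as
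\[
F=a_Fx_i+F'(x_1,\dots,x_{i-1}).
\]
Then $\mathcal H_{i-1}$ consists of all the functions $F'$, and of one function $a_EF'-a_FE'$ for each two entries $E,F$ of $\mathcal H_i$. Repetitions are kept. Since $|\mathcal H_{i-1}|\le|\mathcal H_i|^2$, all these lists have at most $2^k$ entries, where
\[
k=\lceil2^n\log_2(M+2n)\rceil .
\]

If $a_F\ne0$, call $-F'/a_F$ the \emph{root} of $F$. Sorting the roots of $\mathcal H_i$ pointwise gives continuous functions
\[
\xi_{i,0}\le\dots\le\xi_{i,M_i}
\]
of $x_1,\dots,x_{i-1}$, with $\xi_{i,0}\le-1$ and $\xi_{i,M_i}\ge2$. Let $\Xi_i(x_1,\dots,x_{i-1};t)$ equal $\xi_{i,j}$ at $t=j$, be affine in $t$ between consecutive integers, and be constant in $t$ on $(-\infty,0]$ and on $[M_i,\infty)$. For $\varepsilon\ge0$ define $x=G_\varepsilon(u)$ recursively by
\[
x_i=\Xi_i(x_1,\dots,x_{i-1};u_i)+\varepsilon u_i,\qquad i=1,\dots,n .
\]

\begin{theorem}\label{thm:straight}
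Let a continuous function $f$ classify a pair $(A,B)$ in $(0,1)^n$. Suppose that the sign of $f(x)$ is determined by the signs of the members of $\mathcal H$ at $x$. Then the grid set $S$ of order $k$ formed by the cubes $z+[0,1]^n$ with
\[
f\bigl(G_0(z+\tfrac12\one)\bigr)<0
\]
separates a copy of $(A,B)$.
\end{theorem}

\begin{proof}
Let $u$ range over an open unit lattice cube. We claim that each member of $\mathcal H_i$ has constant sign at $x=G_0(u)$. The members of $\mathcal H_0$ are constants. If the claim holds for $i-1$, then the order of the roots of $\mathcal H_i$, including ties, is constant. So $x_i$ either always lies strictly between the same two consecutive roots, or always equals the same root. This fixes the sign of every $F$ with $a_F\neq0$. If $a_F=0$, then $F=F'$ belongs to $\mathcal H_{i-1}$. The claim follows by induction, and so $f\circ G_0$ has constant sign on each open unit cube.

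For $\varepsilon>0$, the coordinate $x_i$ is a strictly increasing function of $u_i$ with range $\R$. Hence $G_\varepsilon$ is a continuous bijection of $\R^n$, and so a homeomorphism. If $u_i\le0$ then $x_i\le-1$, and if $u_i\ge2^k$ then $x_i\ge2$. Therefore the copy $(G_\varepsilon^{-1}(A),G_\varepsilon^{-1}(B))$ lies in $(0,2^k)^n$. On this box $G_\varepsilon\to G_0$ uniformly, so $f\circ G_0$ classifies the copy when $\varepsilon$ is small.

By continuity, each closed unit cube containing a point of $G_\varepsilon^{-1}(A)$ has interior points where $f\circ G_0<0$, so it belongs to $S$. Thus $G_\varepsilon^{-1}(A)\subset\operatorname{int}S$. In the same way, no cube containing a point of $G_\varepsilon^{-1}(B)$ belongs to $S$.
\end{proof}

\section{Applications to problems in deep learning}\label{sec:appl}

Fix $0\le\alpha<1$ and let $\sigma(u)=\max\{u,\alpha u\}$. This is ReLU for $\alpha=0$ and a leaky ReLU for $\alpha>0$. A DNN of depth $L\ge1$ is a function
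\[
Net=\Lambda_{L+1}\circ\sigma\circ\Lambda_L\circ\cdots\circ\sigma\circ\Lambda_1:\R^n\to\R,
\]
where the maps $\Lambda_i:\R^{n_{i-1}}\to\R^{n_i}$ are affine with real coefficients, called weights, and $\sigma$ acts on each coordinate. Its width is $\max\{n_1,\dots,n_L\}$ and its number of neurons is $n_1+\dots+n_L$. Put
\[
w=n+1\ \text{ if }\alpha>0,\qquad w=n+2\ \text{ if }\alpha=0 .
\]

\begin{definition}
For a pair $(A,B)$, the least number of neurons of a DNN that classifies some copy of it is denoted by $s(A,B)$.
\end{definition}

We first turn circuits into narrow networks. The proof combines three known devices: stacks stored in real numbers \cite{SS}, reversible computation \cite{Bennett}, and a vote over shifted inputs \cite{DGP}.

\begin{proposition}\label{prop:net}
Let $C$ be a circuit as in Theorem~\ref{thm:circuit}. There is a DNN of width $w$ and depth $\poly(m)$, depending only on $C$, that classifies every pair $(A',B')$ having the property stated there.
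\end{proposition}

\begin{proof}
We use $n+1$ real registers: $x_1,\dots,x_n$ hold the input, and $x_0$ is initially $0$. A \emph{shear} is an operation
\[
x_j\leftarrow x_j+\phi(x_i),\qquad i\ne j,
\]
where $\phi$ is bounded, continuous and piecewise linear with at most $15$ pieces. Its inverse is again a shear.

\emph{Shears as layers.} A shear is a composition of a translation and at most $14$ operations $x_j\leftarrow x_j+e\ReLU(u)$, where $e$ is a constant and $u$ is $x_i$ minus a constant. For inputs in $[0,2^b]^n$ all values are bounded. One neuron can therefore carry any affine function of the registers through a layer, by adding a large constant and subtracting it afterwards. For $\alpha=0$, the operation takes one layer of width $n+2$. For $\alpha>0$, use
\[
x_j+e\ReLU(u)=\Bigl(x_j-\frac{e\alpha}{1-\alpha}u\Bigr)+\frac{e}{1-\alpha}\sigma(u),\qquad u=-\frac{\sigma(-\sigma(u))}{\alpha}.
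\]
A first layer computes $\sigma(u)$, and carries the bracket and the other $n-1$ registers. A second layer recovers $u$. Both have width $n+1$.

\emph{Circuits as shears.} Put $\zeta=1/(2n+1)$. Call an input in $[0,2^b)^n$ \emph{good} if all its fractional parts are at most $1-\zeta$. For a good input, regard the integer part of $x_i$, $1\le i\le n$, as a stack of $L_i$ bits with the most significant bit on top. Initially $L_i=b$. The lengths will not depend on the input, and increasing $L_i$ just puts zeros on top.

Let $1\le r\le\min\{3,L_i\}$, and let $\pi$ be a permutation of $\{0,\dots,2^r-1\}$. The two operations
\[
x_j\leftarrow x_j+2^{L_j}\pi\bigl(\lfloor x_i/2^{L_i-r}\rfloor\bigr),\qquad
x_i\leftarrow x_i-2^{L_i-r}\pi^{-1}\bigl(\lfloor x_j/2^{L_j}\rfloor\bigr)
\]
remove the top $r$ bits of stack $i$, apply $\pi$, and put the result on stack $j$. They preserve fractional parts. Each of the two step functions has at most eight steps. Interpolating linearly on an interval of length $\zeta$ before each jump turns both operations into shears, without changing their effect on good inputs.

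Using these moves, transfer all bits to stack $1$ and add one zero for each gate of $C$, which we may assume consists of NAND gates. With stack $2$ as temporary storage, we can apply any permutation of $\{0,1\}^3$ to any three adjacent bits. In particular we can exchange adjacent bits, and add the NAND of two bits to a third modulo $2$. So there is a composition $\Phi$ of $\poly(m)$ shears, not involving $x_0$, which for every good input $x$ leaves $C(\lfloor x\rfloor)$ on top of stack $1$.

One more shear, with $0\le\phi\le1$, adds this bit to $x_0$. Then apply $\Phi^{-1}$. For every input, good or not, the total effect is to restore $x_1,\dots,x_n$ and to add a number in $[0,1]$ to $x_0$. For a good input this number is $C(\lfloor x\rfloor)$.

\emph{The vote.} Do this in turn for $x+j\zeta\one$, $j=0,\dots,2n$. Each coordinate spoils at most one of these points, so at least $n+1$ of them are good. Their integer parts are within distance $1$ of $x$. At the end $x_0\le n$ if $x\in A'$, and $x_0\ge n+1$ if $x\in B'$. The output $x_0-n-\frac12$ classifies the pair.
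\end{proof}

For the converse we must remove the real weights. We replace them by the index of a sign vector, as is done for real machines in \cite{CG,KP}.

\begin{proposition}\label{prop:converse}
If a DNN with $s$ neurons classifies $(A,B)$, then $\kappa(A,B)\le\poly(s)$.
\end{proposition}

\begin{proof}
Since $\sigma(u)=\ReLU(u)-\alpha\ReLU(-u)$, we may double $s$ and assume $\alpha=0$. After an affine change of the input, $A\cup B\subset(0,1)^n$. Let $\theta\in\R^v$ be the vector of weights, where $v=O(s^2)$. In this proof the constants in $O(\cdot)$ depend on $n$.

Prescribe for each neuron whether it acts as the identity or as zero. The inputs of the neurons and the output of the network then become affine functions of $x$. Let $\mathcal H$ list these $M=(s+1)2^s$ functions, over all prescriptions. Their signs at $x$ determine, neuron by neuron, a prescription that is correct at $x$. Hence they determine the sign of $Net(x)$. Theorem~\ref{thm:straight} gives a grid set $S$ of order $O(s)$ that separates a copy of $(A,B)$. It remains to bound its complexity.

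The entries of the lists $\mathcal H_i$ have indices of $O(s)$ bits that do not depend on $\theta$. Each coordinate $x_i$ of the point $G_0(z+\frac12\one)$ is the mean of two, possibly equal, roots of $\mathcal H_i$ at $(x_1,\dots,x_{i-1})$. So the first $i$ coordinates can be \emph{named} by $2i$ indices. Consider the following tests:
\begin{enumerate}
\item find the sign of a coefficient $a_F$;
\item compare two roots of $\mathcal H_i$ at a named point of $\R^{i-1}$;
\item find the sign of a member of $\mathcal H$ at a named point of $\R^n$.
\end{enumerate}
With (1) and (2), we find a root of given rank by running through the list and counting, for each candidate, the smaller and the equal roots. This yields a name of $G_0(z+\frac12\one)$, one coordinate at a time. Then (3) gives the sign of $Net$ there. Apart from the tests, membership in $S$ is thus decided in space $\poly(s)$.

Each coefficient of a member of $\mathcal H$ is a sum, over paths in the network, of products of at most $s+1$ weights. Each test asks for the sign of an expression formed from such coefficients by $O(1)$ arithmetic operations. Write the expression formally as a fraction and multiply its numerator by its denominator. The test then asks for the sign at $\theta$ of an integer polynomial.

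The family of all these polynomials depends only on $n$ and the sizes of the layers. It has $2^{O(s)}$ members, each of degree $O(s)$. Each member is a sum of $2^{O(s)}$ signed monomials that can be listed in space $\poly(s)$. Its coefficients therefore have $O(s)$ bits, and each can be computed in space $\poly(s)$.

By Fact~\ref{fact:signs}, the sign vector of this family at $\theta$ has an index of $O(s^3)$ bits. Our program stores this index and the sizes of the layers. It answers each test by the algorithm of Fact~\ref{fact:signs}, recomputing each coefficient when it is read. Its length and work space are $\poly(s)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$, and for each $n\ge2$ a constant $C_n$, such that every pair $(A,B)$ in $\R^n$ satisfies
\[
s(A,B)\le C_n\,\kappa(A,B)^c,\qquad\kappa(A,B)\le C_n\,s(A,B)^c .
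\]
The same inequalities hold if $s(A,B)$ is replaced by the least depth of a DNN of width at most $w$ that classifies a copy of $(A,B)$.
\end{theorem}

\begin{proof}
Some copy of $(A,B)$ is separated by a grid set of complexity $m=\kappa(A,B)$. By Theorem~\ref{thm:circuit} and Proposition~\ref{prop:net}, a further copy is classified by a DNN of width $w$ and depth $\poly(m)$. Conversely, apply Proposition~\ref{prop:converse} to an optimal network and the copy that it classifies. For the last assertion, note that a DNN of width at most $w$ and depth $L$ has at most $(n+2)L$ neurons.
\end{proof}

\begin{remark}
For leaky ReLU the width $n+1$ cannot be lowered, because no copy of a link of nonzero degree is classified at width $n$ \cite{Yang,RL}. Once this one extra neuron is allowed, further width saves at most a polynomial amount in the size that topology forces.
\end{remark}

The network constructed above depends on the grid set but not on the pair. This has the following consequence.

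\begin{corollary}\label{cor:universal}
For each $s\ge1$ there is a DNN $U_s:\R^n\to\R$ of width $w$ and depth $\poly(s)$ that classifies a copy of every pair classified by any DNN with at most $s$ neurons. For fixed rational $\alpha$, the weights of $U_s$ are rational and can be computed in time polynomial in $s$.
\end{corollary}

\begin{proof}
Let $m=\poly(s)$ be the bound of Proposition~\ref{prop:converse}. Each program of at most $m$ bits and each order $k\le m/n$ define a grid set, if we count as ``no'' a run that exceeds space $m$ or does not halt. A counter of $O(m)$ bits detects the latter case. Number these grid sets, and translate the $j$-th by $j2^m$ along the first axis. Their boxes are then disjoint.

The union is a grid set of complexity $\poly(m)$, with a program that depends only on $n$ and $m$. It separates a translate of each pair separated by one of its parts. Apply Theorem~\ref{thm:circuit} and Proposition~\ref{prop:net} to it. Both constructions take polynomial time. All registers in the second are bounded by $2^{\poly(m)}$, and its weights are rational when $\alpha$ is.
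\end{proof}

Call a function $\beta$ of pairs a \emph{topological lower bound} if it takes the same value on all copies of a pair, and every DNN classifying $(A,B)$ has at least $\beta(A,B)$ neurons. Every bound derived only from topological invariants of the pair is of this kind.

\begin{corollary}\label{cor:barrier}
If $(A,B)$ is separated by a grid set of complexity at most $m$, then $\beta(A,B)\le C_nm^c$ for every topological lower bound $\beta$.
\end{corollary}

\begin{proof}
By invariance, $\beta(A,B)\le s(A,B)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

This covers, for example, classes defined by a recurrent model or a simulation with $m$ bits of memory, however long it runs. We close by checking that the bound on memory is needed: a grid set of small order can have topology that no small network reproduces.

\begin{proposition}\label{prop:torsion}
Let $n\ge5$. For every large $m$ there is a pair $(A,B)$ with $\kappa(A,B)>m$ that has a copy separated by a grid set of order at most $C_n\log m$.
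\end{proposition}

\begin{proof}
There are at most $m2^{m+1}$ grid sets $S$ of complexity at most $m$, and each has at most $3^n2^m$ edges. The order of the torsion subgroup of $H_1(S;\Z)$ divides a nonzero minor of the boundary matrix from squares to edges. The columns of this matrix have Euclidean length $2$. By Hadamard's inequality the order is at most $2^{3^n2^m}$, so it has at most $3^n2^m$ prime divisors. For large $m$, fewer than $2^{3m}$ primes occur for all $S$ together. By Chebyshev's estimate, some prime $q<2^{4m}$ does not occur.

Write $q=\sum_{i<4m}\epsilon_i2^i$ with $\epsilon_i\in\{0,1\}$. The presentation
\[
\Bigl\langle a_0,\dots,a_{4m-1}\ \Bigm|\ a_{i+1}=a_i^2\ \ (0\le i<4m-1),\ \ \prod_ia_i^{\epsilon_i}=1\Bigr\rangle
\]
of $\Z/q$ gives a connected $2$-complex that can be triangulated with $O(m)$ simplices. Since $n\ge5$, placing its vertices in general position embeds it in $(0,1)^n$. Let $A$ be the image, $U\subset(0,1)^n$ a regular neighborhood of $A$, and $B=\partial U$.

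Suppose that $S$ separates $(h(A),h(B))$. The component of $S$ containing $h(A)$ lies in $h(U)$, and so it retracts onto $h(A)$. Hence $H_1(S;\Z)$ contains $\Z/q$. This proves $\kappa(A,B)>m$.

On the other hand, describe each simplex $\Delta$ of $A$ by at most $2n+1$ affine inequalities $F_{\Delta,j}\le0$. For small $\varepsilon>0$ the function $\min_\Delta\max_j(F_{\Delta,j}-\varepsilon)$ classifies $(A,B)$. Its sign is determined by the signs of $O(nm)$ affine functions, so Theorem~\ref{thm:straight} gives the required grid set.
\end{proof}

\section{A summary}

For two arbitrary compact classes in $\R^n$, with $n\ge2$ fixed, the number of ReLU or leaky ReLU neurons forced by topology is polynomially equivalent to the memory needed to compute a separating grid set for some copy. Long computation, real weights and width above $n+2$ give no more than a polynomial advantage in this sense, and one fixed network of polynomial size represents all networks of a given size.

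These statements concern copies of the data. The homeomorphism producing the copy may be expensive to compute, and its cost is the part of a classification problem that topology does not measure. We have not determined the best exponent $c$. The proof of Theorem~\ref{thm:circuit} uses the fact that there are two classes, and we leave the case of more classes open.

\begin{thebibliography}{99}
\small

\bibitem{ABCDR} E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta and S. Roy. Planar and grid graph reachability problems. \emph{Theory Comput. Syst.} 45, 2009.

\bibitem{ABKMR} E. Allender, H. Buhrman, M. Kouck\'y, D. van Melkebeek and D. Ronneburger. Power from random strings. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{BLMS} D. A. M. Barrington, C.-J. Lu, P. B. Miltersen and S. Skyum. Searching constant width mazes captures the $AC^0$ hierarchy. \emph{STACS}, 1998.

\bibitem{Bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17, 1973.

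\bibitem{Beshkov} K. Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931, 2026.

\bibitem{BS} M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 25, 2014.

\bibitem{BCN} P. B\"urgisser, F. Cucker and P. Jacob\'e de Naurois. The complexity of semilinear problems in succinct representation. \emph{Comput. Complexity} 15, 2006.

\bibitem{Collins} G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Lecture Notes in Comput. Sci.} 33, 1975.

\bibitem{CG} F. Cucker and D. Grigoriev. On the power of real Turing machines over binary inputs. \emph{SIAM J. Comput.} 26, 1997.

\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39, 2009.

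\bibitem{EG} E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. \emph{COLT}, 2024. arXiv:2310.11130.

\bibitem{Goldberg} P. W. Goldberg. The complexity of the path-following solutions of two-dimensional Sperner/Brouwer functions. arXiv preprint, 2015.

\bibitem{GS} W. H. Guss and R. Salakhutdinov. On characterizing the capacity of neural networks using algebraic topology. arXiv:1802.04443, 2018.

\bibitem{HS} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{Johnson} J. Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.

\bibitem{KP} P. Koiran and S. Perifel. VPSPACE and a transfer theorem over the reals. \emph{Comput. Complexity} 18, 2009.

\bibitem{Kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.

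\bibitem{LY} S. Lee and J. C. Ye. Data topology-dependent upper bounds of neural network widths. arXiv:2305.16375, 2023.

\bibitem{RL} J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. \emph{ICML}, 2026. arXiv:2606.31856.

\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13, 1992.

\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.

\bibitem{Yang} X.-S. Yang. Dimensionality reduction and width of deep neural networks based on topological degree theory. arXiv preprint, November 2025.

\bibitem{YZZ} X.-S. Yang, X. Zhou and Q. Zhou. Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$. arXiv:2604.21393, 2026.

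\end{thebibliography}
\end{document}
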